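# A Short Proof of the Performance Bounds for Online Distributed Optimization with Temporal Similarity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the ODOTS algorithm of Wang, Dong, Liang, Boudreau, and Afana, in which devices minimize time-varying losses under a long-term budget on the squared change of their decisions. Its published analysis derives both the performance gap and the constraint violation from a regret inequality with a shifted Lyapunov drift. We give a simpler, self-contained proof, in which the two bounds come from evaluating one optimality condition at two points. The main observation is that the server's decision minimizes the weighted average of the constraint functions, so it is already feasible on average. The violation bound therefore needs no regret analysis. It holds for non-convex losses and involves neither the benchmark's path length nor the accumulated quantization error. Our bounds imply the original ones for all parameter values, once positive parts are restored in two misprinted measures of weight variation.**

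***Index Terms*—Online optimization, temporal similarity, long-term constraint, virtual queue.**

## I. Introduction

In distributed learning, a device can encode its decision with fewer bits when that decision is close to the one it sent before. Wang *et al.* [1], [2] built this preference into the optimization through a long-term constraint. Their algorithm, Online Distributed Optimization with Temporal Similarity (ODOTS), enforces the constraint with a leaky virtual queue. Their main result [1, Theorems 1 and 2] bounds its performance gap and constraint violation without Slater's condition.

The proof in [1] rests on five lemmas, and its complications have two sources. 1) The violation is extracted from the regret inequality, so its proof must track the losses, the moving benchmark, and the quantization errors. 2) For this extraction, the Lyapunov function is shifted by a free parameter, which is carried through the analysis and optimized at the end.

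Both can be avoided because the constraints are squared distances from the very points that the server averages. Our contributions are as follows:

- We bound the constraint violation directly. The server's decision is feasible on average, and each local decision is nearly as feasible as the server's. No loss value, benchmark movement, or quantization error enters the argument.
- The regret inequality then serves only the performance gap, where the classical potential argument suffices. The shifted drift and the joint loss-and-violation bound [1, Lemmas 3 and 4] are no longer needed. The whole analysis uses one elementary lemma.
- The resulting bounds are stronger. For example, with equal weights and bounded system variation, the violation bound improves from $\mathcal O(T^{3/4})$ to $\mathcal O(T^{1/2})$ for the same algorithm and parameters.

Section II reviews related work. Sections III and IV state the model, the algorithm, and the result of [1]. Section V contains the complete proof. Section VI, which the proof does not use, explains the two corrected definitions, and Section VII concludes. We do not treat the multi-step variant in [1, Section VI].

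## II. Related Work

### A. Online Convex Optimization and Virtual Queues

The telescoping-distance analysis of online gradient descent, including moving benchmarks, is due to Zinkevich [3]. Neely and Yu [4] combined it with the quadratic drift of Lyapunov optimization [5]. Our proof of the performance gap, like that of [1], follows this pattern, and there we claim only a shorter route. To bound the length of a step, [4, Theorem 3] also evaluates an optimality condition at the previous iterate, as we do. However, its violation bound relies on Slater's condition.

### B. Constraint Violation Without Slater's Condition

Mahdavi *et al.* [6] regularized the Lagrange multiplier and bounded the violation by optimizing over a free multiplier. The shift in [1] plays the same role, and our Cauchy–Schwarz step in (18) is an elementary counterpart of that optimization. Later approaches use exponential Lyapunov functions [7], [8] or a doubly bounded queue [9]. Geometric violation bounds for a projection algorithm appear in [10], and a movement budget for a single learner was studied in [11]. However, these works analyze other algorithms. We know of no proof of the ODOTS bounds besides [1], [2], and of no earlier use of the averaging step to control its violation.

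## III. System Model and Problem Formulation

### A. Losses and Decisions

There are $N$ devices and $T$ time slots. Decisions lie in $\mathcal X=[-x_{\max},x_{\max}]^d$, whose Euclidean diameter is $R=2\sqrt d\,x_{\max}$. At time $t$, device $n$ has a loss $f_t^n$ and a weight $w_t^n\ge0$, with $\sum_n w_t^n=1$. The global loss is $f_t=\sum_n w_t^nf_t^n$.

Device $n$ computes $\mathbf x_t^n\in\mathcal X$ and rounds each entry to a nearest multiple of $x_{\max}/(s-1)$, where $s\ge2$ is an integer. The result $\hat{\mathbf x}_t^n$ is within $\delta=\frac{R}{4(s-1)}$ of $\mathbf x_t^n$. Our proofs use only that $\hat{\mathbf x}_t^n\in\mathcal X$. The server's decision, its noiseless version, and the quantization error are

$$\hat{\mathbf x}_{t+1}=\sum_n w_t^n\hat{\mathbf x}_t^n,\qquad \mathbf x_{t+1}=\sum_n w_t^n\mathbf x_t^n,\qquad \mathbf n_{t+1}=\hat{\mathbf x}_{t+1}-\mathbf x_{t+1}.\tag{1}$$

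Initially $\hat{\mathbf x}_1=\mathbf x_1=\mathbf n_1=\mathbf 0$, and the points $\hat{\mathbf x}_0^n\in\mathcal X$ are arbitrary.

### B. Constraint and Performance Metrics

For a budget $\epsilon\ge0$, the constraint functions are

$$g_t^n(\mathbf x)=\|\mathbf x-\hat{\mathbf x}_{t-1}^n\|^2-\epsilon.\tag{2}$$

On $\mathcal X$ they satisfy $|g_t^n|\le G\triangleq\max\{\epsilon,(R+\delta)^2-\epsilon\}$. The benchmark, which is taken to exist as in [1], is

$$\mathbf x_t^{\rm ctr}\in\arg\min_{\mathbf x\in\mathcal X}\{f_t(\mathbf x): g_t^n(\mathbf x)\le0\ \text{for all }n\}.\tag{3}$$

The performance gap and the constraint violation are

$$\mathrm{Gap}_T=\sum_{t=1}^T\big(f_t(\hat{\mathbf x}_t)-f_t(\mathbf x_t^{\rm ctr})\big),\qquad V_T=\frac1N\sum_{t=1}^T\sum_{n=1}^N g_t^n(\mathbf x_t^n).\tag{4}$$

### C. Variation Measures

Let $\Pi_T=\sum_{t<T}\|\mathbf x_{t+1}^{\rm ctr}-\mathbf x_t^{\rm ctr}\|$, $\Lambda_T=\sum_{t\le T}\|\mathbf n_t\|$, and $\Lambda_{2,T}=\sum_{t\le T}\|\mathbf n_t\|^2$. With $[a]_+=\max\{a,0\}$, let

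$$\Omega_T=\sum_{t<T}\sum_n[w_{t+1}^n-w_t^n]_+,\qquad \Xi_T=\sum_{t<T}\sum_n\Big[w_t^n-\frac1N\Big]_+.\tag{5}$$

In [1] all these sums include $t=T$, which can only enlarge them.

**Remark 1.** The sums in (5) are printed in [1] without positive parts, which makes both identically zero. That paper uses them as measures of weight variation, and its inequalities (38) and (44) require positive parts or absolute values. We take positive parts, which give the stronger statement. See also Section VI.

## IV. The ODOTS Algorithm and Its Guarantee

Fix $\alpha>0$, $\eta>0$, and $\gamma\in(0,1]$, and write $\nabla_t^n=\nabla f_t^n(\hat{\mathbf x}_t)$. Starting from $Q_1^n=0$, device $n$ computes

$$\mathbf x_t^n=\arg\min_{\mathbf x\in\mathcal X}\ \langle\nabla_t^n,\mathbf x-\hat{\mathbf x}_t\rangle+\alpha\|\mathbf x-\hat{\mathbf x}_t\|^2+\eta Q_t^ng_t^n(\mathbf x),\tag{6}$$

$$Q_{t+1}^n=\big[(1-\gamma^2)Q_t^n+\gamma\eta\,g_t^n(\mathbf x_t^n)\big]_+.\tag{7}$$

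It sends $\hat{\mathbf x}_t^n$ to the server, which returns $\hat{\mathbf x}_{t+1}$.

**Assumption 1.** Each $f_t^n$ is convex on $\mathcal X$.

**Assumption 2.** $\|\nabla f_t^n(\mathbf x)\|\le D$ for all $\mathbf x\in\mathcal X$, $n$, and $t$.

Under these assumptions, Theorems 1 and 2 of [1] state that

$$\mathrm{Gap}_T\le\frac{D^2T}{4\alpha}+2\gamma\eta^2G^2T+\frac{\eta^2G^2\Omega_T}{2\gamma^3}+\alpha\big(R^2+\Lambda_{2,T}+2R(\Lambda_T+\Pi_T)\big),\tag{8}$$

$$\begin{aligned}V_T\le\Big(\frac{2\gamma^2T+2}{\gamma\eta^2}\Big)^{\frac12}\Big(&\frac{D^2T}{4\alpha}+2\gamma\eta^2G^2T+D(R+\delta)T\\&+\alpha\big(R^2(1+\Xi_T)+\Lambda_{2,T}+2R(\Lambda_T+\Pi_T)\big)\Big)^{\frac12}.\end{aligned}\tag{9}$$

## V. Performance Bounds of ODOTS

### A. Preliminaries

We need only the standard three-point form of the optimality condition for (6).

**Lemma 1.** For every $\mathbf u\in\mathcal X$,

$$\begin{aligned}&\langle\nabla_t^n,\mathbf x_t^n-\mathbf u\rangle+\alpha\|\mathbf x_t^n-\hat{\mathbf x}_t\|^2+\eta Q_t^n\big(g_t^n(\mathbf x_t^n)-g_t^n(\mathbf u)\big)\\&\qquad\le\alpha\|\hat{\mathbf x}_t-\mathbf u\|^2-(\alpha+\eta Q_t^n)\|\mathbf x_t^n-\mathbf u\|^2.\end{aligned}\tag{10}$$

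*Proof:* The objective $F$ of (6) is quadratic, so

$$F(\mathbf u)=F(\mathbf x_t^n)+\langle\nabla F(\mathbf x_t^n),\mathbf u-\mathbf x_t^n\rangle+(\alpha+\eta Q_t^n)\|\mathbf u-\mathbf x_t^n\|^2.$$

The inner product is nonnegative because $\mathbf x_t^n$ minimizes $F$ over the convex set $\mathcal X$. Dropping it gives (10). ∎

We take $\mathbf u=\mathbf x_t^{\rm ctr}$ for the gap and $\mathbf u=\hat{\mathbf x}_{t-1}^n$ for the violation.

### B. Bound on the Performance Gap

**Theorem 1.** Under Assumptions 1 and 2,

$$\mathrm{Gap}_T\le\frac{D^2T}{4\alpha}+\frac{\gamma\eta^2G^2T}{2}+\frac{\eta^2G^2\Omega_T}{2\gamma^3}+\alpha\big(R^2+2R(\Lambda_T+\Pi_T)\big).\tag{11}$$

In particular, (8) holds.

*Proof:* We have

$$\begin{aligned}f_t^n(\hat{\mathbf x}_t)-f_t^n(\mathbf x_t^{\rm ctr})&\overset{(a)}\le\frac{D^2}{4\alpha}+\alpha\|\mathbf x_t^n-\hat{\mathbf x}_t\|^2+\langle\nabla_t^n,\mathbf x_t^n-\mathbf x_t^{\rm ctr}\rangle\\&\overset{(b)}\le\frac{D^2}{4\alpha}+\alpha\|\hat{\mathbf x}_t-\mathbf x_t^{\rm ctr}\|^2-\alpha\|\mathbf x_t^n-\mathbf x_t^{\rm ctr}\|^2-\eta Q_t^ng_t^n(\mathbf x_t^n),\end{aligned}\tag{12}$$

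where (a) uses convexity and $Dr\le\frac{D^2}{4\alpha}+\alpha r^2$, and (b) uses (10) and $g_t^n(\mathbf x_t^{\rm ctr})\le0$. Squaring $Q_{t+1}^n\le|Q_t^n+\gamma\eta g_t^n(\mathbf x_t^n)|$ bounds the last term:

$$-\eta Q_t^ng_t^n(\mathbf x_t^n)\le\frac{(Q_t^n)^2-(Q_{t+1}^n)^2}{2\gamma}+\frac{\gamma\eta^2G^2}2.$$

Average (12) with the weights $w_t^n$. By convexity of $\|\cdot\|^2$,

$$f_t(\hat{\mathbf x}_t)-f_t(\mathbf x_t^{\rm ctr})\le\frac{D^2}{4\alpha}+\frac{\gamma\eta^2G^2}2+A_t-B_t,\tag{13}$$

where

$$A_t=\alpha\|\hat{\mathbf x}_t-\mathbf x_t^{\rm ctr}\|^2+\sum_n\frac{w_t^n(Q_t^n)^2}{2\gamma},\qquad B_t=\alpha\|\mathbf x_{t+1}-\mathbf x_t^{\rm ctr}\|^2+\sum_n\frac{w_t^n(Q_{t+1}^n)^2}{2\gamma}.$$

By induction $Q_t^n\le\eta G/\gamma$, since this is the fixed point of $Q\mapsto(1-\gamma^2)Q+\gamma\eta G$. Also $a^2-b^2\le2R|a-b|$ for $a,b\in[0,R]$. Hence, for $t<T$,

$$A_{t+1}-B_t\le2\alpha R\big(\|\mathbf n_{t+1}\|+\|\mathbf x_{t+1}^{\rm ctr}-\mathbf x_t^{\rm ctr}\|\big)+\frac{\eta^2G^2}{2\gamma^3}\sum_n[w_{t+1}^n-w_t^n]_+.$$

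Summing (13) over $t$, with $A_1\le\alpha R^2$ and $B_T\ge0$, gives (11). ∎

### C. Bound on the Constraint Violation

**Theorem 2.** Under Assumption 2, with losses that need not be convex,

$$\alpha V_T+\frac{\gamma\eta^2}{1+\gamma^2T}[V_T]_+^2\le(DR+\gamma\eta^2G^2)T+\alpha R^2(1+\Xi_T).\tag{14}$$

In particular, (9) holds.

*Proof:* *1) The server's decision.* A weighted mean minimizes the weighted sum of squared distances. Thus, for $t\ge2$, (1)–(3) give

$$\sum_nw_{t-1}^ng_t^n(\hat{\mathbf x}_t)\le\sum_nw_{t-1}^ng_t^n(\mathbf x_t^{\rm ctr})\le0.$$

It follows that

$$\frac1N\sum_ng_t^n(\hat{\mathbf x}_t)\le\sum_n\Big(\frac1N-w_{t-1}^n\Big)g_t^n(\hat{\mathbf x}_t)\overset{(a)}\le R^2\sum_n\Big[w_{t-1}^n-\frac1N\Big]_+,\tag{15}$$

where (a) holds because the coefficients sum to zero and each $g_t^n(\hat{\mathbf x}_t)$ lies in $[-\epsilon,R^2-\epsilon]$. For $t=1$ the left side is at most $R^2$. Its sum over $t$ is therefore at most $R^2(1+\Xi_T)$.

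*2) The local decision.* Fix $n$, and write $Q_t=Q_t^n$, $r_t=\|\mathbf x_t^n-\hat{\mathbf x}_{t-1}^n\|$, and $v_t=g_t^n(\mathbf x_t^n)=r_t^2-\epsilon$. At $\mathbf u=\hat{\mathbf x}_{t-1}^n$, (10) gives $(\alpha+2\eta Q_t)r_t^2\le\alpha\|\hat{\mathbf x}_t-\hat{\mathbf x}_{t-1}^n\|^2+DR$, that is,

$$\alpha v_t+2\eta Q_tr_t^2\le\alpha g_t^n(\hat{\mathbf x}_t)+DR.\tag{16}$$

*3) The queue.* The update (7) and its square give

$$\gamma\eta v_t\le Q_{t+1}-(1-\gamma^2)Q_t,\qquad Q_{t+1}^2-(1-\gamma^2)Q_t^2\le2\gamma\eta Q_tr_t^2+\gamma^2\eta^2G^2,\tag{17}$$

where the second inequality uses $(1-\gamma^2)^2\le1-\gamma^2$ and $(1-\gamma^2)v_t\le r_t^2$. Put $V^n=\sum_{t=1}^Tv_t$. Then

$$\begin{aligned}\gamma^2\eta^2[V^n]_+^2&\overset{(a)}\le\Big(Q_{T+1}+\gamma^2\sum_{t=1}^TQ_t\Big)^2\overset{(b)}\le(1+\gamma^2T)\Big(Q_{T+1}^2+\gamma^2\sum_{t=1}^TQ_t^2\Big)\\&\overset{(c)}\le\gamma(1+\gamma^2T)\sum_{t=1}^T\big(2\eta Q_tr_t^2+\gamma\eta^2G^2\big),\end{aligned}\tag{18}$$

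where (a) and (c) sum the two inequalities in (17) from $Q_1=0$, and (b) is the Cauchy–Schwarz inequality. Substituting (16) into (18) gives

$$\alpha V^n+\frac{\gamma\eta^2}{1+\gamma^2T}[V^n]_+^2\le(DR+\gamma\eta^2G^2)T+\alpha\sum_{t=1}^Tg_t^n(\hat{\mathbf x}_t).$$

Averaging over $n$, with Step 1 and the convexity of $[\cdot]_+^2$, proves (14).

Finally, (9) is trivial if $V_T\le0$. Otherwise, drop $\alpha V_T$ from (14) and solve for $V_T$. Each of the two resulting factors is at most the corresponding factor in (9). ∎

### D. Discussion on the Performance Bounds

The rates in [1, Corollary 1] follow, and the term $\alpha V_T$ in (14) supplies a second rate for the violation.

**Corollary 1.** Let Assumptions 1 and 2 hold. Suppose $\max\{\Pi_T,\Lambda_T,\Xi_T\}=\mathcal O(T^\mu)$ and $\Omega_T=\mathcal O(T^\nu)$, with $\mu,\nu\in[0,1]$. Take $\alpha=T^{\frac{1-\mu}2}$ and a constant $\eta>0$.

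*Time-varying weights:* For $\gamma=T^{\frac{\nu-1}4}$,

$$\mathrm{Gap}_T=\mathcal O\big(\max\{T^{\frac{1+\mu}2},T^{\frac{3+\nu}4}\}\big),\qquad V_T=\mathcal O\big(\min\{T^{\frac{1+\mu}2},T^{\frac{7+\nu}8}\}\big).$$

*Equal weights:* For $w_t^n=1/N$ and $\gamma=T^{-\frac12}$,

$$\mathrm{Gap}_T=\mathcal O\big(T^{\frac{1+\mu}2}\big),\qquad V_T=\mathcal O\big(\min\{T^{\frac{1+\mu}2},T^{\frac34}\}\big).$$

*Proof:* For the gap, substitute into (11), noting that equal weights give $\Omega_T=0$. The right side of (14) is $\mathcal O(T)$, so $[V_T]_+$ is both $\mathcal O(T/\alpha)$ and $\mathcal O\big(\sqrt{T(\gamma T+1/\gamma)}\big)$. ∎

## VI. The Weight Variation Measures

We now show that the positive parts in (5) are not an artifact of our proof.

**Proposition 1.** Bound (8) is false if $\Omega_T$ is replaced by $0$.

*Proof:* Take $\mathcal X=[-3,3]$, $s=4$, and $\epsilon=9$, so that rounding is to integers and $G=33.25$. Let $\alpha=7$, $\gamma=1/10$, $\eta^2=1/270$, $N=T$, and $\hat x_0^n=0$. At time $t$, give all the weight to device $t$.

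Let $h(x)=729x^2$ for $|x|\le1/27$ and $h(x)=54|x|-1$ otherwise. Set

$$f_1^1(x)=-28x,\qquad f_t^t=h\quad(t\ge2),\qquad f_t^n(x)=-54(-1)^tx\quad(n\ne t).$$

Assumptions 1 and 2 hold with $D=54$. The solution of (6) is the projection onto $\mathcal X$ of

$$\frac{7\hat x_t+\eta Q_t^n\hat x_{t-1}^n-\nabla_t^n/2}{7+\eta Q_t^n}.$$

We claim that for $2\le t\le n\le T$,

$$\hat x_t=2(-1)^t,\qquad \hat x_{t-1}^n=-3(-1)^t,\qquad \eta Q_t^n=\lambda_t\triangleq1-0.99^{t-2}.$$

The first slot gives $x_1^1=2$ and $x_1^n=-3$ for $n>1$, which proves the case $t=2$. Suppose the claim holds at time $t$. A device $n>t$ projects $(-1)^t\frac{41-3\lambda_t}{7+\lambda_t}$ to $3(-1)^t$. Its constraint value is $27$, so $\eta Q_{t+1}^n=0.99\lambda_t+0.01=\lambda_{t+1}$. Device $t$ computes $(-1)^{t+1}\big(2-\frac{1-\lambda_t}{7+\lambda_t}\big)$, which rounds to $2(-1)^{t+1}$ with error at most $0.99^{t-2}/7$. This proves the claim and shows that $\Lambda_T$ and $\Lambda_{2,T}$ are bounded.

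The benchmark is $3$ at $t=1$ and $0$ afterwards. Thus $\Pi_T=3$ and $\mathrm{Gap}_T=84+107(T-1)$. However, $\frac{D^2}{4\alpha}+2\gamma\eta^2G^2<105$, so (8) with $\Omega_T=0$ would give $\mathrm{Gap}_T\le105T+\mathcal O(1)$. ∎

**Remark 2.** The analysis in [1] is also meant to cover other compression errors [1, footnote 1]. For general compression into $\mathcal X$, which our theorems allow, $\Xi_T$ cannot be replaced by $0$ in (9) either.

Take $\mathcal X=[-2,2]$, two devices with weights $(1,0)$, zero losses, and compressed decisions $\hat x_t^1=0$ and $\hat x_t^2=2$ for all $t\ge0$. Let $\delta=2$, $\epsilon=D=\eta=1$, $\gamma=10^{-3}$, and $\alpha=10^6$. Then $G=35$, the benchmark is always $1$, and $\mathbf n_t=0$. Device 1 stays at $0$, and the queue bound keeps device 2 in $[0,0.07]$. Hence $V_T\ge0.8T$, whereas (9) with $\Xi_T=0$ would give $V_T\le0.14T$ for large $T$.

For nearest-point rounding with unequal weights, neither [1] nor this paper establishes (9) with $\Xi_T$ deleted.

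## VII. Conclusions

Both guarantees of ODOTS follow from the optimality condition of its local update. Evaluated at the benchmark, it gives the performance gap by the classical potential argument. Evaluated at the previously transmitted decision, it compares each device's violation with that of the server's decision, which is feasible on average. This removes the shifted Lyapunov drift from the analysis and gives a sharper violation bound that also covers non-convex losses.
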